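# The Accuracy Well in ReLU Networks: Perron–Frobenius Collapse at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained from small initialization often classify well early in training, lose this accuracy, and regain it much later. This *accuracy well* has been proved only for linear networks. We prove it for ReLU networks. At every depth, a wide network first becomes a kernel class-mean classifier. Under squared loss with positively correlated inputs, which covers all nonnegative images when the first layer has a bias, the network then collapses to a single rectified feature. Generically it gives every example the same label. That label is determined by a Perron vector of the data and does not depend on the depth. The required initialization scale does not depend on the width. With one hidden layer, we prove collapse to one feature on almost every dataset, for cross-entropy as well as squared loss. For inputs in convex position and arbitrarily small weight decay, the same trajectory then recovers permanently to perfect training accuracy. On random images with any balanced labelling into $C$ classes, the accuracy goes from $100\%$ to exactly $1/C$ and back to $100\%$. On a class of unary operations we prove all three stages without weight decay.

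## 1 Introduction

When the initial weights of a network are small, its outputs stay small for a long time, and the loss barely moves. The predicted labels depend only on the direction of the output vector, so they can change completely during this plateau.

Gusev, Golikov and Yarotsky [10] found that they change in a characteristic way. Accuracy rises, falls, and rises again, a pattern they named the accuracy well. They observed it in ReLU networks on MNIST and CIFAR-10 and proposed three stages: target-driven organization, a degeneracy bottleneck, and recruitment. Their theorems concern linear networks with isotropic inputs and squared loss, with the initialization scale sent to zero before the width grows. They left open what causes the well in nonlinear networks, and whether the three stages occur there.

This paper answers both questions for fully connected ReLU networks on broad classes of data. The linear argument does not transfer, because a ReLU network has no singular modes and is not differentiable at the origin. Its gradient flow need not be unique, its optimal escape directions need not have rank one [3], and it can fail to fit three points at any width [5]. Appendix A discusses earlier work.

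**Our contributions.**

- We *identify the early classifier* at every depth, for both losses (Theorem 4.1).
- We *prove collapse to one class at every depth*, uniformly in the width, by a Perron–Frobenius argument (Theorem 4.2).
- We *prove the complete well along one trajectory* of a network with one hidden layer, and show that it lasts a time of order $\log(1/\varepsilon)$ at initialization scale $\varepsilon$ (Theorems 4.3–4.5).
- We *give examples in which the drop is almost total*, under both losses (Corollary 4.6 and Theorem 4.7).

## 2 Phenomenology

We report no new experiments. Three observations in [10] guide the theory.

**Loss of output diversity.** For a ReLU network trained on MNIST with squared loss, the effective number of predicted classes is close to one at the bottom of the well. Theorem 4.2 gives exactly one and identifies it.

**Width and initialization scale.** The well is pronounced with thousands of hidden units, and a smaller initialization separates its stages in time. Our thresholds for the rise and the collapse are therefore independent of the width.

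**Loss and train–test behavior.** The well also appears under cross-entropy and in test accuracy. Theorem 4.3 covers cross-entropy, and our first two stages describe the predictor on unseen inputs too.

These comparisons are qualitative. The experiments use minibatch training and a different scaling of the first layer.

## 3 A heuristic picture of the nonlinear well

**Target-driven organization.** At first the features are nearly frozen. Each class score grows in proportion to the total kernel similarity between the input and that class.

**Degeneracy bottleneck.** Under squared loss, both the initial residuals and the activations are nonnegative. The last layer therefore receives nonnegative updates. Once these outweigh the initialization, the layer below receives nonnegative updates too, and so on down the network. If the inputs are positively correlated, every neuron that matters ends up active on every example. The network is then linear on the data, and positivity leaves only the Perron mode available to it.

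**Recruitment and recovery.** Gaussian initialization also produces a few neurons that are barely active on one example and inactive on all others. A conservation law keeps them alive, and they take no part in the collapse. If their example remains badly fitted, they eventually grow.

## 4 Accuracy Dynamics in ReLU Networks under Small Initialization [Appendix B]

Fix nonzero inputs $x_1,\dots,x_N\in\mathbb R^d$ with labels $c_i\in[C]$, where $N,C\ge2$. Consider
$$
f(x)=W_L\,\phi(W_{L-1}\cdots\phi(W_1x)),\qquad \phi(z)=\max(z,0),\qquad L\ge2,
$$
with all hidden widths equal to $H$. A first-layer bias amounts to appending a coordinate $1$ to the inputs. We initialize $W_\ell(0)=\varepsilon G_\ell$, where the $G_\ell$ have independent $\mathcal N(0,1/H)$ entries. The scale $\sigma$ of [10] is $\varepsilon/\sqrt H$.

Write $\theta=(W_1,\dots,W_L)$. We use $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The objective is
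$$
\mathcal L_\lambda(\theta)=\frac1N\sum_i\operatorname{loss}(f(x_i),c_i)+\frac\lambda2|\theta|^2 ,
$$
where the loss is $\frac12|f-e_c|^2$ or softmax cross-entropy. We allow $\lambda\in[0,1]$ when $L=2$ and take $\lambda=0$ otherwise. The residuals are $r_i=-N^{-1}\nabla_f\operatorname{loss}(f(x_i),c_i)$. At the zero predictor they equal $r_i^0=e_{c_i}/N$ for squared loss and $r_i^0=(e_{c_i}-\mathbf 1/C)/N$ for cross-entropy.

Gradient flow means any solution of the Clarke inclusion $\dot\theta\in-\partial\mathcal L_\lambda(\theta)$. **Every result holds for all solutions simultaneously.** We write $\mathcal A(t)$ for the training accuracy, with ties counted as errors. "With high probability" means with probability tending to one as $H\to\infty$, uniformly over the stated range of $\varepsilon$. Constants may depend on the data, loss and depth, but never on $H$, $\varepsilon$ or the solution.

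**Target-driven organization [B.2].** Let $\alpha_0$ be the angle between $x$ and $x'$, and define $\alpha_\ell\in[0,\pi]$ by $\pi\cos\alpha_{\ell+1}=\sin\alpha_\ell+(\pi-\alpha_\ell)\cos\alpha_\ell$. The neural tangent kernel and its class scores are
$$
\Theta(x,x')=2^{1-L}|x||x'|\sum_{\ell=0}^{L-1}\cos\alpha_\ell\prod_{j=\ell}^{L-2}\Big(1-\frac{\alpha_j}\pi\Big),
\qquad
k(x)=\sum_i\Theta(x,x_i)\,r_i^0 .
$$
For either loss, $k$ selects the class $c$ maximizing $\sum_{i:c_i=c}\Theta(x,x_i)$. Let $A_\Theta$ be its training accuracy.

**Theorem 4.1 (Organization).** *Fix a finite set $\mathcal X$ of nonzero inputs containing the training inputs, and $\delta>0$. For every sufficiently small $u>0$, with high probability, for $0<\varepsilon\le1$ and $t_{\rm org}=u\varepsilon^{2-L}$,*
$$
\max_{x\in\mathcal X}\Big|\frac{f_{t_{\rm org}}(x)}{u\varepsilon^L}-k(x)\Big|\le\delta .
$$
*In particular, if each $k(x_i)$ has a unique largest coordinate and $\delta$ is small, then $\mathcal A(t_{\rm org})=A_\Theta$.*

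**Collapse at every depth [B.3].** We use the following condition.

> **(P)** Every class occurs, and $x_i\cdot x_j>0$ for all $i,j$.

The inequality holds for any nonnegative inputs once a bias coordinate is appended. Put $T=N^{-1}\sum_ie_{c_i}x_i^\top$. Under (P), the matrix $TT^\top$ has positive entries. Its top eigenvalue $s_1^2$ is therefore simple, with a positive unit eigenvector $p_1$. The vector $q_1=T^\top p_1/s_1$ satisfies $q_1\cdot x_i>0$ for all $i$. Let $\rho(t)=\int_0^t|\dot\theta|$ be the distance travelled by the weights.

**Theorem 4.2 (Perron–Frobenius collapse).** *Assume squared loss, $\lambda=0$ and (P), and let $L\ge2$. For every $\delta>0$ there is $K$ such that the following holds with high probability for $0<\varepsilon\le K^{-2}$. The distance $\rho$ reaches $1/K$ in finite time, and whenever $K\varepsilon\le\rho(t)\le1/K$,*
$$
\sup_{|x|\le1}\Big|\Big(\frac{\sqrt L}{\rho(t)}\Big)^Lf_t(x)-\phi(q_1\cdot x)\,p_1\Big|\le\delta .
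$$
*These times form an interval that comes after $t_{\rm org}$. As $\varepsilon\to0$, its length has order $\log(1/\varepsilon)$ for $L=2$ and $\varepsilon^{2-L}$ for $L\ge3$.*

For almost every dataset satisfying (P), the vector $p_1$ has a unique largest coordinate $c_*$. Taking $\delta$ small, the network labels *every* training example $c_*$ throughout this interval. The same holds on any fixed finite test set with $q_1\cdot x>0$. Until the interval begins, the predictor and the change in loss are $O(\varepsilon^L)$.

**One hidden layer and either loss [B.4].** For $L=2$ define
$$
\Gamma(w)=\sum_i\phi(w\cdot x_i)\,r_i^0,\qquad s_*=\max_{|w|=1}|\Gamma(w)| .
$$

> **(U)** $s_*>0$, and the maximizer $w_*$ is unique.

Under (U), put $v_*=\Gamma(w_*)/s_*$. For any labels, (U) holds for almost every choice of inputs. For squared loss under (P), it holds with $(s_*,v_*,w_*)=(s_1,p_1,q_1)$. Both facts are in Lemma B.3.

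**Theorem 4.3 (Collapse to one neuron).** *Let $L=2$, assume (U) and $\lambda<s_*$, and fix $\delta>0$ and $0<\zeta<1/(s_*-\lambda)$. There are $t_{\rm bot}$ and $\varepsilon_0>0$ such that, with high probability, for $0<\varepsilon\le\varepsilon_0$ and all $t\in[t_{\rm bot},\zeta\log(1/\varepsilon)]$,*
$$
\sup_{|x|\le1}\Big|\frac{2f_t(x)}{|\theta(t)|^2}-\phi(w_*\cdot x)\,v_*\Big|\le\delta .
$$
*Moreover, $\sup_{t\le\zeta\log(1/\varepsilon)}|\theta(t)|\to0$ as $\varepsilon\to0$.*

Let $\mathcal C_*$ be the set of classes at which $v_*$ is largest. For small $\delta$, every example with $w_*\cdot x_i>0$ receives a label in $\mathcal C_*$.

**Recruitment and recovery [B.5].** Here we need the inputs to be in convex position.

> **(E)** For each $i$ there is $u_i$ with $u_i\cdot x_i=0$ and $u_i\cdot x_j<0$ for all $j\ne i$.

Linearly independent inputs satisfy (E). So does any number of inputs $x_i=(\xi_i,1)$ with distinct $\xi_i$ of equal norm, by taking $u_i=(\xi_i,-|\xi_i|^2)$. The labels are arbitrary.

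**Theorem 4.4 (Recovery).** *Let $L=2$ and assume (E), with either loss. There is $\lambda_0>0$ such that each $\lambda\in(0,\lambda_0]$ admits $\kappa<\infty$ with the following property. With high probability, for $H^{-1/\kappa}\le\varepsilon\le1/2$,*
$$
\mathcal A(t)=1\qquad\text{for all }t\ge\kappa\log(1/\varepsilon).
$$

Intersecting the events of Theorems 4.1, 4.3 and 4.4 gives the complete well. Let $A_*$ be the fraction of examples whose label lies in $\mathcal C_*$.

**Theorem 4.5 (Three-stage accuracy dynamics).** *Let $L=2$, assume (E), and suppose each $k(x_i)$ has a unique largest coordinate. Assume also (U) and $w_*\cdot x_i>0$ for all $i$; both are automatic for squared loss under (P). Fix $0<\lambda<\min(\lambda_0,s_*)$ and $0<\zeta<1/(s_*-\lambda)$. There are positive constants $t_{\rm org}<t_{\rm bot}$, $\varepsilon_0$ and $\kappa$ such that, with high probability, for $H^{-1/\kappa}\le\varepsilon\le\varepsilon_0$,*
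$$
\begin{aligned}
\mathcal A(t)&=A_\Theta &&\text{at }t=t_{\rm org},\\
\mathcal A(t)&\le A_* &&\text{for }t_{\rm bot}\le t\le\zeta\log(1/\varepsilon),\\
\mathcal A(t)&=1 &&\text{for }t\ge\kappa\log(1/\varepsilon).
\end{aligned}
$$
*The middle line is an equality when $\mathcal C_*$ is a single class.*

**Examples and unary operations [B.6].** The drop from $A_\Theta$ to $A_*$ can be almost total.

**Corollary 4.6.**

*(a) Fix $N$, $L$ and any labelling with $N/C$ examples per class. Draw the $x_i$ independently and uniformly from $[0,1]^d$, and use squared loss. With probability tending to one as $d\to\infty$, the dataset satisfies (P) and (E), has $A_\Theta=1$, and has a unique $c_*$. Theorems 4.1 and 4.2 then give the accuracies $1\to1/C$. For $L=2$, Theorem 4.5 gives $1\to1/C\to1$.*

*(b) Let $N=C=n$ be large, $x_i=(1+i/n)(e_i,1)$ and $c_i=i$. For either loss, Theorem 4.5 applies with $A_\Theta=1$ and $A_*\le2/n$.*

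For the one-hot tasks of [10], we need neither weight decay nor a lower bound on $\varepsilon$.

**Theorem 4.7 (Unary operation).** *Let $L=2$, $\lambda=0$, $N=C=d=n$ and $x_i=e_i$, with squared loss. Suppose there is a unique largest class, of size $n_1\le6$. There are positive constants $t_{\rm org}<t_{\rm bot}$ and $\varepsilon_0$ such that, with high probability, for $0<\varepsilon\le\varepsilon_0$,*
$$
\mathcal A(t_{\rm org})=1,\qquad \mathcal A(t_{\rm bot})=n_1/n,\qquad \mathcal A(t)=1\ \text{ for all large }t .
$$

## 5 Discussion

**Feature learning first makes the classifier worse.** The early classifier uses the random nonlinear features supplied by the initialization. Under (P) and squared loss, the first features that the network learns are all copies of one feature, and they swamp the random ones. The gates stop distinguishing between examples. Additional width does not prevent this.

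**Limitations and future directions.** For $L\ge3$ we prove the rise and the collapse but not recovery, and the collapse only for squared loss. Under cross-entropy, Theorem 4.3 determines the predictions only on a half-space. Theorem 4.4 uses weight decay to keep the weights bounded, and its exponent $\kappa$ is not explicit. Convolutional networks and discrete updates are not covered.

### AI use statement

This manuscript, including its proofs, was produced by an AI system.

## Appendix A. Related Work

### A.1 Accuracy dynamics and escape from the origin

The phenomenon and its three-stage interpretation are due to [10]. Their deep linear bottleneck rests on [12], takes the initialization to zero at fixed width, and is guaranteed with probability $1/2$ when $L>3$.

Kumar and Haupt [13, 14] show that, under regularity assumptions, small homogeneous networks align with constrained critical points of a correlation function. They study rank-one critical points and observe rank-one, nonnegative weights numerically. Bantzis et al. [3] prove a low-rank bias in the deeper layers of *optimal* ReLU escape directions. Under (P), we classify every approximate escape direction and show that the flow follows one, uniformly in the width.

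Our monotone quantity adapts the normalized margin of [16] and the normalized correlation of [13]. Normalizing by path length in place of the parameter norm removes the dependence on width.

### A.2 Kernels and early alignment

Theorem 4.1 is a short-time application of standard kernel arguments [1, 2, 11]. Early alignment of shallow ReLU neurons was described in [17] and analyzed in [5, 14]. Theorem 4.3 is a mass-weighted version that needs no assumption on saddle points. Shallow scalar-output dynamics were studied for correlated inputs in [7] and for orthogonal inputs in [6, 20].

### A.3 Recovery

Mean-field theorems [8, 18] rule out a suboptimal limit by finding neurons that would grow without bound, assuming that a limit exists. We use the same kind of contradiction on a finite time window. Boursier and Flammarion [5] show that ReLU networks can fail at every width, so some hypothesis is necessary. Their initialization has output weights at least as large as input weights, which excludes the neurons of Lemma B.5. Lemma B.4 combines the talweg argument [4, 15] with the classical Carathéodory reduction of width [19].

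## Appendix B. Accuracy Dynamics in ReLU Networks under Small Initialization [Main Section 4]

### B.1 Preliminaries

Put $h_0=x$, $z_\ell=W_\ell h_{\ell-1}$ and $h_\ell=\phi(z_\ell)$. A *gate* $S_\ell$ is a diagonal matrix whose entries are $1$ where $z_\ell>0$, $0$ where $z_\ell<0$, and arbitrary in $[0,1]$ where $z_\ell=0$. Given gates, define $B_L=I$ and $B_\ell=B_{\ell+1}W_{\ell+1}S_\ell$.

A second subscript $i$ means evaluation at $x_i$. Write $b_{\ell,i}=B_{\ell,i}^\top r_i$, $R=(r_i)_i$ and $F=(f(x_i))_i$. By Clarke's chain rule, every solution satisfies, for almost every $t$,
$$
\dot W_\ell=\sum_i\bar b_{\ell,i}\,h_{\ell-1,i}^\top-\lambda W_\ell, \tag{1}
$$
where the bar denotes one common convex combination over choices of gates.

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence, along *any* absolutely continuous curve of weights, at almost every time and for every choice of gates,
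$$
\frac d{dt}f(x)=\sum_\ell B_\ell\dot W_\ell h_{\ell-1}. \tag{2}
$$
Also $B_\ell z_\ell=f(x)$, because $S_\ell z_\ell=h_\ell$. For solutions of (1) this gives
$$
\frac d{dt}\mathcal L_\lambda=-|\dot\theta|^2,\qquad \theta\cdot\dot\theta=L\langle R,F\rangle-\lambda|\theta|^2. \tag{3}
$$
The first identity excludes blow-up, so solutions extend to all times. For both losses, $R$ is a Lipschitz function of $F$ and is bounded when the loss is bounded. We always work on the high-probability event $\max_\ell\|G_\ell\|\le3$.

### B.2 Target-driven organization

*Proof of Theorem 4.1.* Divide the weights by $\varepsilon$ and use the time $\tau=\varepsilon^{L-2}t\in[0,u]$. In this proof, $W,z,h,B,f$ refer to the rescaled network. It starts at $(G_\ell)$ and satisfies (1), with residuals evaluated at $\varepsilon^Lf$. Implied constants do not depend on $u$.

The speed is $O(1)$ while all $\|W_\ell\|\le4$. For small $u$, the path length on $[0,u]$ is therefore $O(u)$, and each $z_\ell(x)$ moves by $O(u)$. Given the hidden layers, $f_0(x)$ is centered Gaussian with covariance $O(1/H)$. Thus $f(x)$ and $R-R^0$ are $O(u)+o_{\mathbb P}(1)$ on $[0,u]$.

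*Step 1: the initial kernel.* Define
$$
\mathcal K(x,x')=\sum_\ell\big(h_{\ell-1}(x)\cdot h_{\ell-1}(x')\big)\,B_\ell(x)B_\ell(x')^\top .
$$
At initialization, each diagonal entry is the empirical tangent kernel of a scalar-output Gaussian ReLU network. By [2, Theorem 3.1] it converges in probability to $\Theta(x,x')$, the factor $2^{1-L}$ accounting for our variance convention. Each off-diagonal entry is a bilinear form in two independent rows of $G_L$, whose matrix has bounded norm and is independent of $G_L$. It is therefore $O_{\mathbb P}(H^{-1/2})$.

*Step 2: few gates change.* Given the lower layers, the coordinates of $z_\ell(0)$ are independent $\mathcal N(0,|h_{\ell-1}|^2/H)$, and $|h_{\ell-1}|^2\to2^{1-\ell}|x|^2$. So, with high probability, $O(u^{2/3}H)$ coordinates have modulus at most $u^{2/3}/\sqrt H$. Any other coordinate must move by at least this amount before its gate can change. Since $z_\ell$ moves by $O(u)$, at each time at most $O(u^{2/3}H)$ gates differ from their initial values.

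*Step 3: these gates carry little weight.* At initialization let $\beta=B_{\ell+1}^\top e_c$ and $y=G_{\ell+1}^\top\beta$. The vector $\beta$ depends on $G_{\ell+1}$ only through $z_{\ell+1}=G_{\ell+1}h_\ell$. Conditionally on $z_{\ell+1}$ and the other layers,
$$
y\overset{d}{=}\frac{f_0(x)_c}{|h_\ell|^2}\,h_\ell+P_{h_\ell^\perp}\gamma,\qquad \gamma\sim\mathcal N(0,|\beta|^2I/H).
$$
The right side is $\gamma+o_{\mathbb P}(1)$ in norm, and $\sum_j\gamma_j^4=O(1/H)$ with high probability. By Cauchy–Schwarz, the restriction of $y$ to any $O(u^{2/3}H)$ coordinates has norm $O(u^{1/6})+o_{\mathbb P}(1)$.

This bounds the last term in
$$
B_\ell(\tau)-B_\ell(0)=\big[B_{\ell+1}(\tau)W_{\ell+1}(\tau)-B_{\ell+1}(0)G_{\ell+1}\big]S_\ell(\tau)+B_{\ell+1}(0)G_{\ell+1}\big[S_\ell(\tau)-S_\ell(0)\big].
$$
Downward induction gives $\|B_\ell(\tau)-B_\ell(0)\|=O(u^{1/6})+o_{\mathbb P}(1)$ for every choice of gates.

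By (1) and (2), $df(x)/d\tau$ is an average over gates of $\sum_i\mathcal K(x,x_i)r_i-L\lambda f(x)$. It therefore equals $k(x)+O(u^{1/6})+o_{\mathbb P}(1)$. Integrating over $[0,u]$ proves the theorem. All events used depend only on $(G_\ell)$. ∎

In the original variables, the proof also gives $\rho(t_{\rm org})=O(u\varepsilon)$.

### B.3 Collapse at every depth

Assume squared loss, $\lambda=0$ and (P). Write $W_{b:a}=W_b\cdots W_a$ and
$$
f_*(x)=L^{-L/2}\phi(q_1\cdot x)\,p_1 .
$$
We first classify networks that are nearly parallel to their own velocity. The widths are arbitrary, so compactness of the weights is not available.

**Lemma B.1 (Rigidity of escape directions).** *Consider a sequence of depth-$L$ networks with $\|W_\ell\|\le1$ and $\liminf\langle R^0,F\rangle>0$. Compute the $b_{\ell,i}$ with the residuals $r_i^0$. Suppose there are averages over gates, and numbers $\mu$ bounded away from $0$ and $\infty$, such that the matrices $\xi_\ell=\mu^{-1}\sum_i\bar b_{\ell,i}h_{\ell-1,i}^\top$ satisfy*
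$$
\|W_\ell-\xi_\ell\|\to0,\qquad \sum_\ell|\xi_\ell|^2\to1 .
$$
*Then $f\to f_*$ uniformly on the unit ball.*

*Proof.* All vectors $h_{\ell,i}$ and $b_{\ell,i}$ are bounded. Below, $o(1)$ refers to the Euclidean or operator norm and is uniform over choices of gates.

*Step 1: backward signals are nonnegative.* We show by downward induction that the negative part of $b_{\ell,i}$ is $o(1)$. For $\ell=L$ this holds because $r_i^0\ge0$. If it holds at a layer $\ell\ge2$, it also holds for the averages, so $\bar b_{\ell,j}\cdot b_{\ell,i}\ge-o(1)$. Replacing $W_\ell$ by $\xi_\ell$ gives
$$
W_\ell^\top b_{\ell,i}=\sum_ja_j\,h_{\ell-1,j}+o(1),\qquad 0\le a_j=O(1). \tag{4}
$$
The sum is entrywise nonnegative. Multiplying by $S_{\ell-1,i}$ proves the claim at layer $\ell-1$.

*Step 2: all examples use the same neurons.* We show by upward induction that, for $1\le\ell<L$ and all $i,j$,
$$
h_{\ell,i}=z_{\ell,i}+o(1),\qquad (I-S_{\ell,i})h_{\ell,j}=o(1),\qquad \liminf h_{\ell,i}\cdot h_{\ell,j}>0. \tag{5}
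$$
The third statement holds for $\ell=0$ by (P). Assume it at layer $\ell-1$. By Step 1,
$$
z_{\ell,i}=y_i+o(1),\qquad y_i:=\mu^{-1}\sum_j(h_{\ell-1,j}\cdot h_{\ell-1,i})\,\phi(\bar b_{\ell,j})\ge0 .
$$
Since $\phi$ is 1-Lipschitz, $h_{\ell,i}=y_i+o(1)$ as well. This proves the first statement.

The coefficients defining $y_i$ lie between two positive constants. So there is a constant $D$ with $y_j\le Dy_i$ entrywise for all $i,j$. The matrix $I-S_{\ell,i}$ is supported on coordinates where $z_{\ell,i}\le0$, and there $0\le y_i\le y_i-z_{\ell,i}$. Hence
$$
|(I-S_{\ell,i})y_j|\le D\,|y_i-z_{\ell,i}|\to0,
$$
which proves the second statement.

Finally, $|h_{\ell,k}|\ge|f(x_k)|$ and $\langle R^0,F\rangle$ is bounded below, so $\max_k|y_k|$ is bounded below. The inequality $y_i\cdot y_j\ge D^{-2}\max_k|y_k|^2$ proves the third.

*Step 3: reduction to fixed dimensions.* By (4) and (5), $b_{\ell-1,i}=W_\ell^\top b_{\ell,i}+o(1)$ and $h_{\ell,i}=W_{\ell:1}x_i+o(1)$. Therefore
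$$
\mu W_\ell=W_{L:\ell+1}^\top\,T\,W_{\ell-1:1}^\top+o(1). \tag{6}
$$
Comparing consecutive layers gives
$$
W_\ell W_\ell^\top=W_{\ell+1}^\top W_{\ell+1}+o(1), \tag{7}
$$
and hence $W_{L:2}W_{L:2}^\top=(W_LW_L^\top)^{L-1}+o(1)$.

The matrices $W_{L:1}$, $W_LW_L^\top$ and $W_1^\top W_1$ have fixed sizes. Pass to any subsequence along which they converge, to $M$, $P$ and $P'$, and along which $\mu$ converges. The cases $\ell=1$ and $\ell=L$ of (6) give
$$
\mu M=P^{L-1}T,\qquad \mu P=TM^\top,\qquad \mu P'=M^\top T, \tag{8}
$$
so that $\mu^2P=TT^\top P^{L-1}$. Moreover,
$$
\mu^2P=\lim\sum_{i,j}(h_{L-1,i}\cdot h_{L-1,j})\,r_i^0r_j^{0\top}.
$$
By (5), and because every class occurs, $P$ has strictly positive entries.

*Step 4: only the Perron mode survives.* An eigenvector of $P$ with eigenvalue $a>0$ is an eigenvector of $TT^\top$ with eigenvalue $\mu^2a^{2-L}$. The top eigenvalue $a_1$ of $P$ has a positive eigenvector. The only positive unit eigenvector of $TT^\top$ is $p_1$, so these vectors agree and $\mu^2a_1^{2-L}=s_1^2$.

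An orthogonal eigenvector of $P$ with $0<a\le a_1$ would give $TT^\top$ a further eigenvalue $\mu^2a^{2-L}\ge s_1^2$. This is impossible. Thus, using (8),
$$
P=a_1p_1p_1^\top,\qquad M=a_1^{L/2}p_1q_1^\top,\qquad P'=a_1q_1q_1^\top .
$$
Each $\xi_\ell$ has rank at most $N$, so we may replace $W$ by $\xi$ in (7) and take traces. This gives $|\xi_\ell|^2\to a_1$ for every $\ell$. Hence $a_1=1/L$.

*Step 5: arbitrary inputs.* The formula for $P'$ shows that $\|W_1(I-q_1q_1^\top)\|\to0$. Together with (5), this gives
$$
W_1x=\frac{q_1\cdot x}{q_1\cdot x_1}\,h_{1,1}+o(1)
$$
uniformly for $|x|\le1$. Since $h_{1,1}\ge0$, homogeneity yields $f(x)=\frac{\phi(q_1\cdot x)}{q_1\cdot x_1}f(x_1)+o(1)$. As $f(x_1)\to Mx_1$, we obtain $f\to f_*$. The limit does not depend on the subsequence. ∎

*Proof of Theorem 4.2.*

*Step 1: a width-independent monotone quantity.* Put $a=3\sqrt{NL}$ and $\varrho=a\varepsilon+\rho$, so that $\|W_\ell\|\le\varrho$. By (1), each $\dot W_\ell$ has rank at most $N$. Duality of the operator and nuclear norms gives
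$$
|\theta(0)\cdot\dot\theta|\le3\varepsilon\sqrt N\sum_\ell|\dot W_\ell|\le a\varepsilon|\dot\theta|. \tag{9}
$$
Consequently $\theta\cdot\dot\theta\le\varrho|\dot\theta|$. Define
$$
Q=\frac{L\langle R,F\rangle}{\varrho^L}=\frac{\theta\cdot\dot\theta}{\varrho^L},\qquad \mu=\frac{|\dot\theta|}{\varrho^{L-1}} .
$$
While $\varrho\le1$, we have $Q\le\mu=O(1)$. Also $|F|+|R-R^0|=O(\varrho^L)$ and $|\dot R|=O(\varrho^{L-1}\dot\varrho)$. Since $\langle R,\dot F\rangle=|\dot\theta|^2$ and $\dot\varrho=|\dot\theta|$,
$$
\dot Q=\big[L(\mu-Q)+O(\varrho^L)\big]\,\dot\varrho/\varrho. \tag{10}
$$

*Step 2: escape.* Under (P), all $\Theta(x_i,x_j)$ are positive, so $\sum_ir_i^0\cdot k(x_i)>0$. Apply Theorem 4.1 with a fixed small tolerance. With high probability, for all small $\varepsilon$, we have $\varrho=O(\varepsilon)$ and $Q\ge2Q_0$ at $t_{\rm org}$, where $Q_0>0$ is a constant. The rest of the proof is deterministic on this event.

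By (10), $Q\ge2Q_0-O(\varrho^L)$ afterwards. So there is a constant $\varrho_1>0$ such that
$$
Q_0\le Q\le\mu=O(1)
$$
from $t_{\rm org}$ until $\varrho=\varrho_1$. In this range $\dot\varrho\asymp\varrho^{L-1}$, which proves the assertions about times for large $K$. We may now use $s=\log\varrho$ as the time variable. Integrating (10) gives
$$
L\int_{s'}^{s''}(\mu-Q)\,ds=Q(s'')-Q(s')+O(e^{Ls''})=O(1). \tag{11}
$$

*Step 3: times at which $\mu-Q$ is small.* Call a sequence of widths, scales, trajectories and times *intermediate* if $\varrho\to0$ and $\varepsilon/\varrho\to0$ along it. Put $\Delta=(\theta-\theta(0))/\varrho$, so $|\Delta|\le1$. By (9), $\Delta\cdot\dot\theta/|\dot\theta|\ge Q/\mu-a\varepsilon/\varrho$. Hence
$$
\Big|\Delta-\frac{\dot\theta}{|\dot\theta|}\Big|^2\le\frac{2(\mu-Q)}{Q_0}+\frac{2a\varepsilon}\varrho .
$$

Consider an intermediate sequence of times at which (1) holds and $\mu-Q\to0$. Since $\|W_\ell(0)\|/\varrho\to0$, we get $\big\|W_\ell/\varrho-\dot W_\ell/|\dot\theta|\big\|\to0$. By (1), homogeneity and $R\to R^0$, the matrix $\dot W_\ell/|\dot\theta|$ differs by $o(1)$ in Frobenius norm from the matrix $\xi_\ell$ of the network $\theta/\varrho$. Lemma B.1 applies to that network and gives
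$$
f/\varrho^L\to f_*,\qquad Q\to Q_*:=s_1L^{1-L/2}. \tag{12}
$$

*Step 4: all intermediate times.* Take any intermediate sequence, at times $s_n$. Choose $\omega_n\to\infty$ so slowly that $s_n\pm\omega_n$ are still intermediate. By (11), there are times
$$
s_n^-\in[s_n-\omega_n,s_n-1],\qquad s_n^+\in[s_n+1,s_n+\omega_n]
$$
at which (1) holds and $\mu-Q=O(1/\omega_n)$. By (12), $Q(s_n^\pm)\to Q_*$. Using (11) again,
$$
\int_{s_n-1}^{s_n+1}(\mu-Q)\,ds\to0 .
$$
So there are times $s_n'$ with $s_n'-s_n\to0$ to which Step 3 applies. Between $s_n$ and $s_n'$, the weights travel a distance $|e^{s_n'}-e^{s_n}|=o(\varrho)$. Therefore $f/\varrho^L\to f_*$ at the times $s_n$ too.

If the theorem failed for arbitrarily large $K$, the counterexamples would form an intermediate sequence with $\rho/\varrho\to1$. This contradicts what we have just shown. ∎

*Generic uniqueness of $c_*$.* On the open set of inputs satisfying (P), the vector $p_1$ is an analytic function of the inputs. The linear map from inputs to $T$ is onto, so a small perturbation can replace $T$ by $OT$, and $p_1$ by $Op_1$, for any rotation $O$ near the identity. No two coordinates of $p_1$ therefore agree on an open set. Ties have measure zero.

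### B.4 One hidden layer

Let $L=2$. Write $f(x)=\sum_hv_h\phi(w_h\cdot x)$ and $m=|\theta|^2$. With high probability $m(0)\le2(d+C)\varepsilon^2$, and we work on this event with $\varepsilon\le1$. Then $\mathcal L_\lambda\le\bar{\mathcal L}$ and $|R|=O(1)$ at all times, with constants independent of $\lambda\in[0,1]$.

Each neuron $\vartheta=(w,v)$ satisfies
$$
\dot v=\sum_i\phi(w\cdot x_i)\,r_i-\lambda v,\qquad \dot w=\sum_iS_i\,(v\cdot r_i)\,x_i-\lambda w, \tag{13}
$$
with scalar gates $S_i$. Since $|\dot\vartheta|=O(|\vartheta|)$, a nonzero neuron stays nonzero. Define its growth rate
$$
\psi_R(\vartheta)=\frac2{|\vartheta|^2}\sum_i(v\cdot r_i)\,\phi(w\cdot x_i).
$$

**Lemma B.2.** *Along (13), the function $\psi(t)=\psi_{R(t)}(\vartheta(t))$ satisfies*
$$
\frac d{dt}\log|\vartheta|=\psi-\lambda,\qquad \dot\psi\ge-O(|\dot R|).
$$

*Proof.* The vector $y=e^{\lambda t}\vartheta$ solves (13) without the decay terms and has the same value of $\psi$. Homogeneity gives $y\cdot\dot y=\psi|y|^2$, which is the first claim. The chain rule gives
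$$
\dot\psi=2\,\frac{|\dot y|^2|y|^2-(y\cdot\dot y)^2}{|y|^4}+\psi_{\dot R}(y).
$$
The first term is nonnegative and the second is $O(|\dot R|)$. ∎

**Lemma B.3.** *For any labels, (U) holds for almost every $(x_1,\dots,x_N)$. For squared loss under (P), it holds with $(s_*,v_*,w_*)=(s_1,p_1,q_1)$.*

*Proof.* We have $\Gamma(w)-\Gamma(-w)=\sum_ir_i^0\,(x_i\cdot w)$, so $s_*>0$ for almost all inputs. Write
$$
s_*=\max_{|v|=|w|=1}\sum_i(v\cdot r_i^0)\,\phi(w\cdot x_i).
$$
This function of the inputs is Lipschitz, hence differentiable almost everywhere. At a point of differentiability, the sum for any fixed maximizer $(v,w)$ touches $s_*$ from below. Their derivatives therefore agree along every line on which the sum is differentiable.

Rescaling $x_i$ shows that $(v\cdot r_i^0)\phi(w\cdot x_i)=x_i\cdot\nabla_{x_i}s_*$ for every maximizer. Choose $i$ for which this number is positive. Then $\nabla_{x_i}s_*=(v\cdot r_i^0)\,w$ with $v\cdot r_i^0>0$, and this determines $w$.

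For the second claim, take unit vectors $v,w$. Let $I=\{i:w\cdot x_i>0\}$, and let $\tilde v$ have entries $|v_c|$. By (P),
$$
v\cdot\Gamma(w)\le\Big|\frac1N\sum_{i\in I}v_{c_i}x_i\Big|\le|T^\top\tilde v|\le s_1 .
$$
Equality forces $\tilde v=p_1$, then $I=[N]$ and $v=\pm p_1$, and then $w=\pm q_1$. Since $I=[N]$, the sign is positive. Conversely, $\Gamma(q_1)=s_1p_1$. ∎

*Proof of Theorem 4.3.* By (U), $\psi_{R^0}\le s_*$, with equality only on the ray through $(w_*,v_*)$. Both $|R-R^0|$ and $|\dot R|$ are $O(m)$.

Choose $s'>s_*$ with $\zeta(s'-\lambda)<1$. While $m$ is below a small constant, Lemma B.2 gives $\dot m\le2(s'-\lambda)m$. By a first-exit argument,
$$
m=O\big(\varepsilon^{2-2\zeta(s'-\lambda)}\big)\quad\text{on }[0,\zeta\log(1/\varepsilon)].
$$
This proves the last claim. It also shows that $\int|\dot R|$ over this interval tends to zero.

Fix $\eta>0$. For small $\varepsilon$, on this interval $|\psi_R-\psi_{R^0}|\le\eta$, and no neuron's rate falls more than $\eta$ below an earlier value. We compare two groups of neurons.

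- Neurons with $\psi_{R^0}(\vartheta(0))\ge s_*-\eta$ have rate at least $s_*-3\eta$ throughout. By the law of large numbers, their initial squared norms sum to at least a constant times $\varepsilon^2$.
- Neurons with $\psi_{R^0}(\vartheta(t))\le s_*-6\eta$ had rate at most $s_*-4\eta$ on all of $[0,t]$.

The second group thus carries a fraction $O_\eta(e^{-2\eta t})$ of $m(t)$. By compactness, the direction of every neuron outside this group is as close as we wish to $(w_*,v_*)/\sqrt2$ when $\eta$ is small.

Finally, $f(x)/m$ is the average of $v\phi(w\cdot x)/|\vartheta|^2$ over neurons, weighted by $|\vartheta|^2$. Choose $\eta$ small, then $t_{\rm bot}$ large, then $\varepsilon_0$ small. ∎

### B.5 Recruitment and recovery

We first show that the residual must be almost constant on some long time window. We then show that it must be small there.

**Lemma B.4 (Length bound).** *Let $L=2$ and $\lambda>0$. There is $B<\infty$, independent of $H$, such that every solution with $\mathcal L_\lambda(\theta(0))\le\bar{\mathcal L}$ satisfies $\int_0^\infty|\dot\theta|\,dt\le B$.*

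*Proof.* We use three standard facts. The real field with exponentiation is o-minimal [21]. A definable family of nonempty sets has a definable selection. A definable function of one variable is $C^1$ and monotone on each of finitely many intervals that cover all but finitely many points of its domain. For the last two, see [9].

Let $\nu(\theta)$ be the least norm of the velocity (13) over all gates. Gates are chosen separately for each neuron. With $R$ held fixed, the vector
$$
(F,\ |\theta|^2,\ \nu(\theta)^2)\in\mathbb R^{NC+2}
$$
is therefore a sum over neurons of positively 2-homogeneous terms. By Carathéodory's theorem, it is a nonnegative combination of at most $NC+2$ of those terms. Rescaling these neurons absorbs the coefficients. We obtain a network of width $NC+2$ with the same $F$, hence the same $R$, and with the same $\mathcal L_\lambda$ and $\nu$.

Let $Y\subset[0,\bar{\mathcal L}]$ be the set of objective values attained at width $NC+2$. For $y\in Y$, let $\chi(y)$ be the minimum of $\nu$ on the level set $\{\mathcal L_\lambda=y\}$ at that width. It is attained because the level set is compact and $\nu$ is lower semicontinuous. By the reduction above, $\nu(\theta)\ge\chi(\mathcal L_\lambda(\theta))$ at every width.

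Select minimizers $\hat\theta(y)$ definably. This curve is bounded and its coordinates are piecewise monotone, so $B:=\int_Y|\hat\theta'(y)|\,dy$ is finite. Differentiate $\mathcal L_\lambda(\hat\theta(y))=y$, using (2) with the minimizing gates. This gives $1\le\chi(y)|\hat\theta'(y)|$ almost everywhere, and hence $\int_Ydy/\chi(y)\le B$.

Along a solution, $y(t)=\mathcal L_\lambda(\theta(t))$ is absolutely continuous and nonincreasing, with $|\dot y|=|\dot\theta|^2\ge\chi(y)|\dot\theta|$. Changing variables,
$$
\int_0^\infty|\dot\theta|\,dt\le\int_{\{\dot y\ne0\}}\frac{|\dot y|}{\chi(y(t))}\,dt\le B. \qquad ∎
$$

In the next lemma we rescale each neuron to $\tilde\vartheta=e^{\lambda t}\sqrt H\,\vartheta/\varepsilon$. It starts from a standard Gaussian vector and solves (13) without the decay terms.

**Lemma B.5 (Reserve neurons).** *Assume (E) and fix $\eta>0$. There are $A\ge2$ and $\gamma,\delta>0$, independent of $\lambda\in[0,1]$, with the following property. For each $i$ and $t'\ge1$, there is a deterministic set $\mathcal U(i,t')$ of standard Gaussian measure at least $e^{-At'}$ such that, if*
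$$
t''\ge At',\qquad |r_i(t')|\ge\eta,\qquad \int_{t'}^{t''}|\dot R|\le\delta,
$$
*then every neuron with $\tilde\vartheta(0)\in\mathcal U(i,t')$ satisfies $|\tilde\vartheta(t'')|\ge e^{\gamma(t''-At')}$.*

*Proof.* Write $\tilde\vartheta=(w^\perp+ze,\,v)$, where $e=x_i/|x_i|$ and $w^\perp\perp e$. Put $a(t)=|x_i|\,r_i(t)$, and let $\bar a$ be a constant bounding $|a(t)|$. By (E), a unit ball $U\subset e^\perp$ centered at a large multiple of $u_i$ satisfies
$$
(w^\perp+ze)\cdot x_j<0\qquad(w^\perp\in U,\ 0\le z\le1,\ j\ne i).
$$
Let $z_*=\exp(-\bar at'-3)$ and
$$
\mathcal U(i,t')=\{w^\perp\in U,\ z_*/2\le z\le z_*,\ |v|\le z_*/4\}.
$$
Its measure is at least a constant times $z_*^{C+1}$, as required.

*Step 1: the neuron survives until $t'$.* As long as $0<z<1$, it is active only on $x_i$, the component $w^\perp$ is constant, and
$$
\dot z=a\cdot v,\qquad \dot v=za .
$$
The quantity $z^2-|v|^2\ge3z_*^2/16$ is conserved. Hence $z>|v|$ and $z\ge z_*/3$ until the first time $\tau$ at which $z=1$. Also $\dot z\le\bar az$, so $\tau>t'$ and $\log z(t')\le-3$.

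*Step 2: it leaves with a positive growth rate.* Take $\delta\le\eta/8$ and put $\alpha=|a(t')|\ge\eta|x_i|$. Then $|a(t)-a(t')|\le\alpha/8$ on $[t',t'']$. Define $\beta=a(t')\cdot v/(\alpha z)\in(-1,1)$. The ratio $b=v/z$ satisfies $\dot b=a-(a\cdot b)b$ and $|b|<1$. Therefore, on $[t',\min(\tau,t'')]$,
$$
\dot\beta\ge\alpha\Big(\frac34-\beta^2\Big),\qquad \Big|\frac{\dot z}z-\alpha\beta\Big|\le\frac\alpha8 .
$$
So $\beta$ can pass through the following three ranges only in order.

- While $\beta<-1/2$, $\log z$ falls at rate at least $3\alpha/8$. Since $z\ge z_*/3$, this lasts a time $O(t')$.
- While $|\beta|\le1/2$, we have $\dot\beta\ge\alpha/2$. This lasts at most $2/\alpha$, and $\log z$ rises by at most $5/4$, so $z$ stays below $1$.
- Once $\beta\ge1/2$, $\log z$ rises at rate at least $3\alpha/8$. It reaches $0$ within a further time $O(t')$.

For large $A$ we conclude that $\tau\le At'\le t''$ and $\beta(\tau)\ge1/2$. At that time $|\tilde\vartheta|\ge1$ and
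$$
\psi(\tau)=\frac{2z\dot z}{|\tilde\vartheta|^2}\ge\frac{3\alpha/4}{2+\sup_U|w^\perp|^2}\ge2\gamma
$$
for a constant $\gamma>0$.

*Step 3: it keeps growing.* After $\tau$, the neuron may become active on other examples. Whichever these are, Lemma B.2 gives $\psi\ge2\gamma-O(\delta)\ge\gamma$ on $[\tau,t'']$ for small $\delta$. Since $\frac d{dt}\log|\tilde\vartheta|=\psi$, the claim follows. ∎

*Proof of Theorem 4.4.*

*Step 1: a sufficient condition.* A misclassified or tied example has loss at least $1/4$, for either loss. Since $\mathcal L_\lambda$ is nonincreasing, it suffices to find one time with $\mathcal L_\lambda<1/(4N)$. By (3),
$$
\mathcal L_\lambda=\mathcal L_0+\langle R,F\rangle-\dot m/4. \tag{14}
$$
The quantity $\mathcal L_0+\langle R,F\rangle$ tends to zero as $R\to0$. This is clear for squared loss. For cross-entropy, it is the mean entropy of the softmax outputs.

Fix $\eta>0$ such that this quantity is at most $1/(8N)$ whenever $\max_i|r_i|\le2\eta$. Take $A,\gamma,\delta$ from Lemma B.5, with $\delta\le\min(\eta,1/(4N))$, and set $\lambda_0=\min(1,\gamma/2)$.

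*Step 2: a quiet window.* Fix $\lambda\in(0,\lambda_0]$. At all times $m\le\bar m:=2\bar{\mathcal L}/\lambda$. By Lemma B.4,
$$
\int_0^\infty(|\dot R|+|\dot m|)\,dt\le B'
$$
for a constant $B'$. Choose an integer $J>B'/\delta$, and choose $\Lambda\ge A$ with
$$
\tfrac12\exp(\gamma\Lambda-2-A-2\gamma A)>\max(\bar m,1). \tag{15}
$$
Put $t_k=\Lambda^k(1+\log(1/\varepsilon))$. For some $0\le k<J$, the window $[t_k,t_{k+1}]$ satisfies $\int(|\dot R|+|\dot m|)\le\delta$.

*Step 3: every window has reserve neurons.* Set $\kappa=6A\Lambda^J$. For $H^{-1/\kappa}\le\varepsilon\le1/2$, we have $t_J\le3\Lambda^J\log(1/\varepsilon)$ and $e^{-At_J}\ge H^{-1/2}$. By Chernoff's bound, with probability at least $1-NJe^{-\sqrt H/8}$, each set $\mathcal U(i,t_k)$ with $k<J$ contains at least $\frac12He^{-At_k}$ of the initial vectors $\tilde\vartheta_h(0)$.

*Step 4: the residual is small in the quiet window.* Suppose $|r_i(t_k)|\ge\eta$ for some $i$. By Lemma B.5, and since $\lambda\le\gamma/2$ and $\varepsilon\ge e^{-t_k}$,
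$$
m(t_{k+1})\ge\frac{\varepsilon^2}2\,e^{-At_k-2\lambda t_{k+1}+2\gamma(t_{k+1}-At_k)}\ge\frac12\,e^{(\gamma\Lambda-2-A-2\gamma A)t_k}.
$$
By (15) this exceeds $\bar m$, a contradiction.

Hence $\max_i|r_i|\le2\eta$ throughout the quiet window. Its length is at least $1$, so it contains a time at which (14) holds and $|\dot m|\le1/(4N)$. At that time $\mathcal L_\lambda\le3/(16N)$. This time is at most $t_J\le\kappa\log(1/\varepsilon)$. ∎

### B.6 Examples and unary operations

*Proof of Corollary 4.6.* (a) For $d\ge N$, the inputs are almost surely linearly independent and positively correlated, and $c_*$ is almost surely unique. As $d\to\infty$, we have $|x_i|^2/d\to1/3$ and $x_i\cdot x_j/d\to1/4$ for $i\ne j$.

So $\Theta(x_i,x_j)/d$ has one limit on the diagonal and another off it. The second is strictly smaller, because every summand in the formula for $\Theta$ is at most $1$ and the first is less than $1$. Since the classes have equal sizes, each example's own class has the strictly largest score.

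(b) The inputs are linearly independent. Put $a_i=1+i/n\in(1,2]$. Distinct inputs meet at angle $\pi/3$, so
$$
\Theta(x_i,x_j)=\Big(\frac23+\frac{\sqrt3}{2\pi}\Big)a_ia_j<2a_i^2=\Theta(x_i,x_i).
$$
Thus $A_\Theta=1$.

Let $\Pi=I$ for squared loss and $\Pi=I-\mathbf 1\mathbf 1^\top/n$ for cross-entropy. In both cases $D:=|\Pi a|\to\infty$ as $n\to\infty$. For a unit vector $w=(w',w_0)$,
$$
n|\Gamma(w)|\le D\,\phi(w_0)+2|w'|,\qquad n|\Gamma(0,1)|=D .
$$
Once $D\ge7$, every maximizer has $w_0>1/\sqrt2>|w'|$ and is therefore strictly active on all examples. Near such a point $\Gamma$ is a linear map $T'$, with
$$
n^2T'T'^\top=\Pi\big(\operatorname{diag}(a_i^2)+aa^\top\big)\Pi .
$$
The top eigenvalue $\omega$ of this matrix is at least $D^2$, and by interlacing the others are at most $4$. A local maximizer of $|T'w|$ on the sphere is a top singular vector, and $w_0>0$ fixes its sign. This proves (U).

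The vector $v=v_*$ is the top eigenvector. For a constant $\beta$, it satisfies
$$
\omega v_i=a_i^2v_i+(a\cdot v)\,a_i-\beta .
$$
Here $a\cdot v\ne0$, since otherwise $\omega\le4$. For a given value of $v_i$, this is a nontrivial equation of degree at most two in $a_i$. The $a_i$ are distinct, so $|\mathcal C_*|\le2$. ∎

*Proof of Theorem 4.7.* Let $n_c$ be the size of class $c$, with class $1$ the largest.

*Organization.* Here $\Theta(x_i,x_i)=1$ and $\Theta(x_i,x_j)=1/(2\pi)$ for $i\ne j$. The correct class has kernel sum at least $1$, and any other has at most $6/(2\pi)<1$. Theorem 4.1 gives $\mathcal A(t_{\rm org})=1$.

*Bottleneck.* Multiply the neurons by $\sqrt H/\varepsilon$ and use the time $\tau=t/n$. On a fixed time interval, (13) reads
$$
\frac{dv_c}{d\tau}=\sum_{i:c_i=c}\phi(w_i),\qquad \frac{dw_i}{d\tau}=S_iv_{c_i},
$$
up to errors $O_\tau(\varepsilon^2)|\vartheta(0)|$. Up to errors of the same order, three estimates follow.

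- The block $(v_c,(w_i)_{c_i=c})$ has norm at most $e^{\sqrt{n_c}\tau}|\vartheta(0)|$, by differentiating its squared norm.
- We have $v_1\ge-|\vartheta(0)|$, because its derivative is nonnegative.
- A neuron whose initial coordinates all lie in $[1,2]$ stays active on every example. It follows a linear system with nonnegative coefficients, and so dominates the solution $(v_c,w_i)=e^{\sqrt{n_c}\tau}(1,n_c^{-1/2})$ in each nonempty class.

With high probability, neurons of the last kind form a fraction of the layer that is bounded below. Summing over neurons gives, for a constant $\gamma>0$ and every $c\ne1$,
$$
\frac{f(x_i)_1-f(x_i)_c}{\varepsilon^2e^{\sqrt{n_{c_i}}\tau}}\ge\gamma e^{\sqrt{n_1}\tau}-O\big(e^{\sqrt{n_c}\tau}\big)-O_\tau(\varepsilon^2).
$$
Choose $\tau$ large and then $\varepsilon_0$ small. Every example is then labelled $1$, and the accuracy is $n_1/n$.

*Recovery.* For each $i$, with high probability a fixed positive fraction of the rescaled neurons start with $w_i\ge2$, $|v|\le1$ and $w_j<0$ for all $j\ne i$. Their coordinates $w_j$ never move, and $w_i^2-|v|^2\ge3$ is conserved. In the original time they satisfy $\dot v=w_ir_i$, with $w_i\ge\sqrt3$ forever. By (3),
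$$
-\dot{\mathcal L}_0=|\dot\theta|^2\ge\gamma'\varepsilon^2\sum_i|r_i|^2=\frac{2\gamma'\varepsilon^2}n\,\mathcal L_0
$$
for a constant $\gamma'>0$. The loss tends to zero, so the accuracy is eventually and permanently $1$. ∎
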